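# Stationary Privileged Time Series Give Efficient Learning at Every Horizon, Above a Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider predicting an outcome from baseline features when the training data also contain the time series between the two. For Gaussian-linear systems with one transition matrix per step, Karlsson et al. (2022) showed that rolling out the fitted dynamics is never worse than ordinary least squares (OLS). They left open the stationary case, where one matrix is fitted to all transitions and the roll-out is biased. We settle this case. Given $m$ series of dimension $d$, the stationary roll-out obtains all but a fraction $Cd^2/m$ of the risk reduction that the Cramér–Rao bound allows. The constant is universal: it does not depend on the horizon, the noise, or the transition matrix, which may be explosive or non-normal. The roll-out is therefore never worse than OLS once $m\ge Cd^2$. This order is sharp, since it is strictly worse on some system whenever $d\le m\le d^2/4$. We also prove a uniform local minimax property, and show that stationarity can reduce risk by a factor exponential in the horizon.

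## 1 INTRODUCTION

Many prediction tasks have a fixed follow-up time, and the training data record what happens in the meantime. These records are privileged information (Vapnik and Vashist, 2009), because the deployed model will not see them. Karlsson et al. (2022) use them by fitting one-step dynamics and simulating forward from baseline. Their algorithm, LuPTS, has a non-stationary version, which fits one matrix per step, and a stationary version, Stat-LuPTS, which fits one matrix to all steps.

Their guarantee covers only the first version, although the second performed best in several of their experiments. Stat-LuPTS is also the classical iterated forecast, and it is harder to analyze. The pooled estimate is biased and is then raised to a high power. Moreover, its advantage over OLS can be arbitrarily small. To prove that it is never worse, one must bound every error term by a fraction of that advantage. A bound that loses a constant factor, or even a factor $1+o(1)$, does not suffice.

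**Contributions.** We prove such a bound, uniformly over all horizons and all stationary Gaussian-linear systems (Theorem 1). It implies that Stat-LuPTS is never worse than OLS when $m\ge Cd^2$, both in sample and, for Gaussian baselines, out of sample. We show that its risk is close to the local minimax risk over all learners (Theorem 2). An exact calculation shows that the factor $d^2/m$ cannot be improved (Theorem 3). Finally, the stronger guarantee available in the non-stationary case, no harm at any test point, can force every learner to give up the gain from stationarity (Proposition 1).

## 2 PROBLEM SETTING

We observe $m$ independent series $X_1,\dots,X_T\in\mathbb R^d$ with outcomes $Y\in\mathbb R$. They form the rows of $\mathbf X_1,\dots,\mathbf X_T$ and $\mathbf Y$. Let $H=T-1\ge1$.

**Assumption 1 (Stationary Gaussian-linear system).** For $t=1,\dots,H$,
$$\mathbf X_{t+1}=\mathbf X_tA+E_t\Sigma^{1/2},\qquad \mathbf Y=\mathbf X_T\beta+\sigma e,$$
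where all entries of $E_t$ and $e$ are independent standard normal variables. The matrices $S=\mathbf X_1^\top\mathbf X_1$ and $\mathbb E[\mathbf X_T^\top\mathbf X_T]$ are invertible.

We condition on $\mathbf X_1$ unless stated otherwise. "Stationary" means only that $A$ and $\Sigma$ do not depend on $t$. The matrix $A$ is arbitrary. The covariance $\Sigma\succeq0$ may be singular, which permits static covariates, intercepts, and higher-order autoregressions in companion form.

The best predictor from baseline has coefficient $\theta=A^H\beta$. For $Q\succeq0$, define
$$R_Q(\hat\theta)=\mathbb E\big[(\hat\theta-\theta)^\top Q(\hat\theta-\theta)\big],\qquad R=R_S .$$
Thus $R/m$ is the in-sample excess risk. Suppose the rows of $\mathbf X_1$ are i.i.d. with second moment $\Sigma_1$. Then the expected squared error on a new series, $\overline R$, equals $\mathbb E R_{\Sigma_1}$ plus a term shared by all learners.

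We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The symbols $C$, $C_0$ and $\lesssim$ involve only universal constants.

## 3 LEARNING USING PRIVILEGED TIME SERIES IN STATIONARY SYSTEMS

We compare $\hat\theta_{\rm OLS}=S^{-1}\mathbf X_1^\top\mathbf Y$ with the following algorithm, which we leave unmodified.

**Algorithm 1 (Stat-LuPTS; Karlsson et al., 2022).** Compute
$$\hat A=\Big(\sum_{t=1}^H\mathbf X_t^\top\mathbf X_t\Big)^{-1}\sum_{t=1}^H\mathbf X_t^\top\mathbf X_{t+1},\qquad \hat\beta=(\mathbf X_T^\top\mathbf X_T)^{-1}\mathbf X_T^\top\mathbf Y,$$
and return $\hat\theta_{\rm Stat}=\hat A^H\hat\beta$.

When $\sigma=0$, the two learners are the direct and iterated forecasts of $\beta^\top X_T$.

Put $b_t=\Sigma^{1/2}A^{H-t}\beta$ and stack these vectors into $b\in\mathbb R^{dH}$. Then $R(\hat\theta_{\rm OLS})=d(|b|^2+\sigma^2)$. If $P_t$ projects onto the columns of $\mathbf X_t$, the non-stationary estimator satisfies
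$$\mathbf X_1(\hat\theta_{\rm LuPTS}-\theta)=\sum_{t=1}^HP_1\cdots P_tE_tb_t+\sigma P_1\cdots P_Te .$$
These terms are martingale differences, so LuPTS is unbiased and no worse than OLS. Pooling destroys this structure, because every step of the roll-out then uses all of the noise.

### 3.1 Risk Reduction At Every Horizon

Let $M_t=\mathbb E[\mathbf X_t^\top\mathbf X_t]$. It has a baseline part and a noise part:
$$M_t=(A^{t-1})^\top SA^{t-1}+N_t,\qquad N_t=m\sum_{j=0}^{t-2}(A^j)^\top\Sigma A^j .$$
With $M=\sum_{t\le H}M_t$ and $N=\sum_{t\le H}N_t$, define
$$\nu=\operatorname{tr}(M^{-1}N),\qquad \nu_T=\operatorname{tr}(M_T^{-1}N_T),\qquad \rho=\lambda_{\max}(I-M^{-1}N).$$
Here $\nu,\nu_T\in[0,d]$ measure the share of the state that is due to noise, and $\rho\le1$. Our benchmark is the Cramér–Rao bound
$$R_Q^*=\sum_{s,t=1}^H\langle b_s,b_t\rangle\operatorname{tr}\big(QA^{s-1}M^{-1}(A^{t-1})^\top\big)+\sigma^2\operatorname{tr}\big(QA^HM_T^{-1}(A^H)^\top\big).$$
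Write $R^*=R_S^*$, and let $G=R(\hat\theta_{\rm OLS})-R^*$ be the gap.

**Lemma 1.** *Every unbiased learner has $R_Q\ge R_Q^*$ for all $Q\succeq0$. Moreover,*
$$G\ \ge\ \gamma:=\nu|b|^2+\sigma^2\nu_T .$$

No unbiased learner can therefore gain more than $G$ from privileged information. Our main result says that Stat-LuPTS gains almost this much. All proofs are in the Appendix.

**Theorem 1.** *There is a universal constant $C_0$ such that the following holds under Assumption 1, for all $T,A,\Sigma,\beta,\sigma$ and $\mathbf X_1$. If $m\ge C_0d^2$ and $0\preceq Q\preceq S$, then*
$$\big|R_Q(\hat\theta_{\rm Stat})-R_Q^*\big|\le\frac{C_0d^2}{m}\big(\rho\,\nu|b|^2+\sigma^2\nu_T\big)\le\frac{C_0d^2}{m}\,G .$$
*In particular,*
$$R(\hat\theta_{\rm Stat})\ \le\ R(\hat\theta_{\rm OLS})-\Big(1-\frac{C_0d^2}{m}\Big)G\ \le\ R(\hat\theta_{\rm OLS}).$$

**Remark 1.** The proof rests on two observations. First, one block-triangular matrix governs both the propagation of noise through the true system and the compounding of estimation error in the roll-out. Its squared Frobenius norm is $\nu/m$, and $\nu$ also bounds the gap from below. Second, a fitted model that amplifies errors strongly is easy to distinguish from the truth. Least squares therefore rarely selects one, however long the horizon.

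The guarantee extends to new test points. Suppose the rows of $\mathbf X_1$ are i.i.d. with second moment $\Sigma_1\succ0$. Let $[s_-,s_+]$ be the smallest interval containing $1$ and the eigenvalues of $(m\Sigma_1)^{-1}S$. Put $\chi=\mathbb E[s_-^{-2}]/\mathbb E[s_+^{-2}]$.

**Corollary 1.** *If $m\ge C_0\chi d^2$, then $\overline R(\hat\theta_{\rm Stat})\le\overline R(\hat\theta_{\rm OLS})$. For Gaussian baselines, $m\ge Cd^2$ suffices.*

**Comparison With Biased Learners.** Stat-LuPTS is biased, so it should also be compared with other biased learners. Fix $(A,\beta)$ and let $r=(m/d^2)^{1/6}$. Let $\mathcal N$ be the set of systems
$$\big(A+M^{-1/2}Z\Sigma^{1/2},\ \ \beta+\sigma M_T^{-1/2}z\big),\tag{1}$$
where all entries of $Z\in\mathbb R^{d\times d}$ and $z\in\mathbb R^d$ lie in $[-r,r]$.

**Theorem 2.** *Let $m\ge Cd^2$. With $R^*$ and $\Delta=C(d^2/m)^{1/3}R(\hat\theta_{\rm OLS})$ evaluated at $(A,\beta)$,*
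$$R^*-\Delta\ \le\ \inf_{\hat\theta}\sup_{\mathcal N}R(\hat\theta)\ \le\ \sup_{\mathcal N}R(\hat\theta_{\rm Stat})\ \le\ R^*+\Delta .$$
*The infimum is over all learners.*

### 3.2 Limits Of The Guarantee

The non-stationary guarantee needs only $m\ge d$. For Stat-LuPTS, order $d^2$ is necessary, even with one evolving feature and $d-1$ static ones.

**Theorem 3.** *Let $m\ge d\ge2$, $T=3$, $A=I$, $\Sigma=\operatorname{diag}(1,0,\dots,0)$, $\beta=(1,0,\dots,0)^\top$ and $\sigma=0$.*

*(a) Let the first column of $\mathbf X_1$ have norm $1/h$ and be orthogonal to the others. As $h\to0$ with $m,d$ fixed,*
$$\frac{R(\hat\theta_{\rm Stat})-R^*}{G}\longrightarrow\frac{d^2+4d-2}{4m}.$$
*Hence, if $4m<d^2+4d-2$, Stat-LuPTS is strictly worse than OLS for small $h$.*

*(b) Let $X_1\sim N(0,\operatorname{diag}(\tau^2,1,\dots,1))$ and $d+10\le m\le d^2/4$. Then $\overline R(\hat\theta_{\rm Stat})>\overline R(\hat\theta_{\rm OLS})$ for large $\tau$.*

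*Both failures also occur for systems with $\Sigma=I$ and $\sigma>0$.*

Non-stationary LuPTS is no worse than OLS for every $Q$, and so at every test point. The next result shows the cost of demanding this from a learner that uses stationarity.

**Proposition 1.** *Let $T=3$, and let $\mathbf X_1=(y_1,w)$ have two orthonormal columns. Consider the systems in which $w$ is static, $y_{t+1}=ay_t+cw+\varepsilon_t$ with standard normal noise, and $\mathbf Y=y_3$. Suppose a learner's mean squared error for $\theta_2$ is at most that of OLS for all $(a,c)$. Then its estimate of $\theta_2$ equals that of OLS almost surely, for all $(a,c)$.*

At $(a,c)=(-1,0)$, such a learner has error $2$. The Cramér–Rao bound there is $0$, so Stat-LuPTS has error $O(1/m)$ by Theorem 1.

## 4 EXAMPLES

When $\Sigma\succ0$, Lemma 1 and Theorem 1 show that Stat-LuPTS loses at most $C_0d^2G/m$ to the unbiased non-stationary estimator. It can gain far more.

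**Corollary 2.** *Let $A$ be $a$ times an orthogonal matrix, $\Sigma=I$, $S=mI$, $|\beta|=1$, $\sigma=0$ and $m\ge C_0d^2$. For every horizon, the risk $R$ satisfies:*

| System | OLS | LuPTS | Stat-LuPTS |
|---|---|---|---|
| $a=1$ | $=dH$ | $\ge d\log T$ | $\le4d$ |
| $a>1$ | $\ge d\,a^{2H-2}$ | $\ge d\,a^{2H-2}$ | $\le CdH^2$ |

In the first row, stationarity makes the excess risk bounded in the horizon. In the second, it replaces exponential growth by polynomial growth. The required number of series does not grow with $T$ in either case.

## 5 RELATED WORK

The closest results are those of Karlsson et al. (2022) and Jung and Johansson (2022). The latter extend the non-stationary guarantee to latent systems whose representation is known up to a linear map. Both guarantees require a separate fit at each step.

Iterated and direct forecasts have long been compared (Kunitomo and Yamamoto, 1985; Chevillon, 2007). Ing (2003) proved that iteration is asymptotically preferable for correctly specified stable autoregressions. Somalwar et al. (2026) compare the large-sample errors of the two strategies in linear systems. Cheikhi and Russo (2023) give an asymptotic comparison for finite Markov chains. Our sampling scheme has many independent series, and our conclusion is a finite-sample inequality that is uniform over systems and horizons. We know of no earlier result of this form for the pooled roll-out.

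Finite-sample system identification mostly bounds parameter error or one-step error up to constants (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019). Tu et al. (2024) showed that order $d$ trajectories suffice for optimal one-step rates without stability. Step 1 of Lemma 2 is a small-ball argument of the kind they use. Step 3 adapts the Hellinger-affinity method for maximum likelihood (Wong and Shen, 1995), which also underlies horizon-free results in imitation learning (Foster et al., 2024). The bias behind Theorem 3 is of the type found by Nickell (1981), and we compute its effect by a small-noise expansion in the style of Kadane (1971).

## 6 DISCUSSION

We determined, up to a universal constant, how many series the stationary roll-out needs in order to be never worse than OLS. The answer is $d^2$, irrespective of horizon and stability. Well above this threshold, the algorithm obtains nearly the whole gain that the Cramér–Rao bound allows.

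The analysis has limitations. It assumes a well-specified linear model with Gaussian noise, and it uses the symmetry of that noise. We have not tracked $C_0$, and the proof would give a large value. The lower bound in Theorem 3 concerns Stat-LuPTS itself. Whether a bias-corrected learner can obtain a fixed fraction of $G$ uniformly with only order $d$ series remains open.

# Appendix

Appendix A normalizes the problem and proves Lemma 1. Appendix B proves Theorem 1. Appendices C–E prove the remaining results.

## A NORMALIZATION AND PROOF OF LEMMA 1

For matrices $F=(F_1,\dots,F_H)$ and $F'$ made of blocks with $d$ columns, put $[F,F']=\sum_tF_t^\top F_t'$. For $Z\in\mathbb R^{d\times d}$ with columns $Z_k$, put $\overline Z=I_H\otimes Z$. For $x\in\mathbb R^{dH}$ with blocks $x_t$,
$$F\overline Zx=\sum_k\sum_tx_{tk}F_tZ_k .$$
By Cauchy–Schwarz in $t$, the $k$th summand has squared norm at most $(\sum_tx_{tk}^2)\,Z_k^\top[F,F]Z_k$. Apply this to each column of a fixed matrix $B$ with $dH$ rows. Cauchy–Schwarz in $k$ gives
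$$\|F\overline ZB\|_F\le\|[F,F]\|^{1/2}\,\|Z\|_F\,\|B\|_F .\tag{2}$$
If $Z$ is random with $\mathbb E[Z_kZ_l^\top]=\delta_{kl}\Lambda$, the summands are orthogonal in $L^2$, and
$$\mathbb E\|F\overline ZB\|_F^2\le\operatorname{tr}([F,F]\Lambda)\,\|B\|_F^2 .\tag{3}$$
The case $\Lambda=I$ shows that the map $Z\mapsto F\overline Zx$ has squared Hilbert–Schmidt norm
$$\sum_{s,t}\langle x_s,x_t\rangle\operatorname{tr}(F_s^\top F_t)\le\|F\|_F^2\,|x|^2 .\tag{4}$$

**Whitening.** Let $E=(E_1,\dots,E_H)$ and define
$$U_t=\mathbf X_1A^{t-1}M^{-1/2},\qquad K_{st}=\mathbf 1\{s<t\}\,\Sigma^{1/2}A^{t-s-1}M^{-1/2},$$
$$V=\mathbf X_1A^HM_T^{-1/2},\qquad L_s=\Sigma^{1/2}A^{H-s}M_T^{-1/2}.$$
These blocks form $U\in\mathbb R^{m\times dH}$, $K\in\mathbb R^{dH\times dH}$ and $L\in\mathbb R^{dH\times d}$. Let $U_Q$ and $V_Q$ be defined like $U$ and $V$, with $Q^{1/2}$ in place of $\mathbf X_1$. The whitened states are
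$$X=(\mathbf X_tM^{-1/2})_{t\le H}=U+EK,\qquad X_*=\mathbf X_TM_T^{-1/2}=V+EL .$$
Their expected Gram matrices are
$$[U,U]+m[K,K]=I,\qquad V^\top V+mL^\top L=I .\tag{5}$$
Also $\nu=m\|K\|_F^2$, $\nu_T=m\|L\|_F^2$ and $\rho=\|[U,U]\|$.

**Roll-outs.** Put $A_Z=A+M^{-1/2}Z\Sigma^{1/2}$ and $J_Z=I-K\overline Z$. Since $K$ is strictly block triangular, $\det J_Z=1$. Telescoping gives
$$A_Z^j-A^j=\sum_{i=1}^jA^{i-1}(A_Z-A)A_Z^{j-i}.$$
Taking $j=H-s$ shows that $b'=(\Sigma^{1/2}A_Z^{H-s}\beta)_s$ solves $b'=b+K\overline Zb'$. Taking $j=H$ then gives
$$Q^{1/2}(A_Z^H-A^H)\beta=U_Q\overline ZJ_Z^{-1}b .\tag{6}$$
The same identity holds with $(M_T^{-1/2},L)$ in place of $(\beta,b)$.

Define
$$\Xi=[X,E],\qquad \Omega=[X,X]-I,\qquad D=(I+\Omega)^{-1}\Xi .$$
Then $\hat A=A_D$. The block $X_t$ depends only on $E_s$ with $s<t$. Hence $\mathbb E\,\Xi=0$ and $\mathbb E[\Xi_k\Xi_l^\top]=\delta_{kl}I$.

**Proof of Lemma 1.** The data of system (1) are a fixed function of $(E',e')$, generated by
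$$X'=U+E'K,\qquad E'=X'\overline Z+E,\qquad X_*'=V+E'L,\qquad e'=X_*'z+e.$$
For lower bounds we may reveal $(E',e')$ to the learner. The Fisher information for $(Z,z)$ is then block diagonal. It has one block $\mathbb E[X',X']$ for each column of $Z$, and the block $\mathbb E[X_*'^\top X_*']$ for $z$. By (5), it is the identity at the origin.

By (6), the Jacobian of $Q^{1/2}\theta$ at the origin is $(Z,z)\mapsto U_Q\overline Zb+\sigma V_Qz$. By (4), its squared Hilbert–Schmidt norm is $R_Q^*$. The score is a quadratic in Gaussian variables, so it has exponential moments near zero and the Cramér–Rao inequality applies. This proves the first claim. By (4) and (5),
$$R^*\le\|U\|_F^2|b|^2+\sigma^2\|V\|_F^2=(d-\nu)|b|^2+\sigma^2(d-\nu_T),$$
which proves the second. ∎

## B PROOF OF THEOREM 1

Assume $m\ge512d^2$ throughout this appendix.

### B.1 Tail Bounds That Do Not Depend On The Horizon

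**Lemma 2.** *Consider $\|J_D^{-1}\|$ and the operator norms of $[X,X]$, $X_*^\top X_*$ and their inverses. Each exceeds $w\ge1$ with probability at most $(C/w)^{m/8}$. Each of them, as well as $\|\Xi\|/\sqrt d$, has $L^{32}$ norm at most $C$.*

*Proof. Step 1: Gram matrices.* Fix a unit vector $v$ and let $q=v^\top[X,X]v$. This is the squared norm of a Gaussian vector, and $\mathbb Eq=1$. In a basis that diagonalizes its covariance, let the means be $\mu_j$ and the variances $s_j$. The $m$ rows are independent with a common covariance, whose trace is at most $1/m$ by (5). So $s=\max_js_j$ is at most $1/m$ and has multiplicity at least $m$. For $1+2\lambda s>0$,
$$\mathbb Ee^{-\lambda q}=\prod_j(1+2\lambda s_j)^{-1/2}\exp\Big(-\frac{\lambda\mu_j^2}{1+2\lambda s_j}\Big).$$

Taking $\lambda=-m/4$ gives $\mathbb Ee^{mq/4}\le e^{m/2}$. A $1/4$-net of the sphere then yields
$$\mathbb P(\|[X,X]\|>w)\le9^de^{m/2-mw/8}.$$

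For $\lambda>0$, put $y=1+2\lambda s$. The multiplicity of $s$ gives $\mathbb Ee^{-\lambda q}\le y^{-m/2}$. The inequality $\log(1+x)\ge x/(1+x)$ gives $\mathbb Ee^{-\lambda q}\le e^{-\lambda/y}$. Take $\lambda=m/\epsilon$, and use the first bound if $y\ge\epsilon^{-1/2}$ and the second otherwise. This gives
$$\mathbb P(q\le\epsilon)\le e^m\epsilon^{m/4}.$$

Suppose the largest eigenvalue of $[X,X]$ is at most $w$ and the smallest is below $1/w$. Then some point of a fixed $(1/w)$-net of the sphere has $q\le4/w$. This has probability at most $(3w)^de^m(4/w)^{m/4}\le(C/w)^{m/8}$. The same argument applies to $X_*$.

*Step 2: the score.* For fixed $Z$, let
$$\ell(Z)=\langle Z,\Xi\rangle-\tfrac12\operatorname{tr}(Z^\top[X,X]Z).$$
Successive conditioning shows that $\mathbb Ee^{\ell(Z)}=1$. Applying this to $(x/w)Z$ gives, for $\|Z\|_F\le1$ and $x>0$,
$$\mathbb P\big(\langle Z,\Xi\rangle>x,\ \|[X,X]\|\le w\big)\le e^{-x^2/(2w)}.$$
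We take a union bound over products of two $1/4$-nets of the sphere, and then over a $1/2$-net of the Frobenius sphere:
$$\mathbb P\big(\|\Xi\|>8w\sqrt d,\ \|[X,X]\|\le w\big)\le81^de^{-8dw}\le e^{-3w},$$
$$\mathbb P\big(\|\Xi\|_F>w\sqrt m,\ \|[X,X]\|\le w\big)\le5^{d^2}e^{-mw/8}.$$
Together with Step 1, this shows that outside an event of probability $(C/w)^{m/8}$,
$$\|[X,X]\|\le w\quad\text{and}\quad\|D\|_F\le w^2\sqrt m .\tag{7}$$

*Step 3: amplification.* We can write
$$\ell(Z)=\tfrac12\|E\|_F^2-\tfrac12\|EJ_Z-U\overline Z\|_F^2.$$
Let $\varsigma_j$ be the singular values of $J_Z$, whose product is $1$. Completing the square in each of the $m$ rows gives
$$\mathbb Ee^{\ell(Z)/2}\le\det\Big(\frac{I+J_ZJ_Z^\top}{2}\Big)^{-m/2}=\prod_j\Big(\frac{\varsigma_j+\varsigma_j^{-1}}2\Big)^{-m/2}\le\Big(\frac2{\|J_Z^{-1}\|}\Big)^{m/2}.\tag{8}$$

Choose a maximal $\sqrt{m/w}$-separated subset, in Frobenius norm, of
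$$\{Z:\ \|Z\|_F\le w^2\sqrt m,\ \|J_Z^{-1}\|>w\}.$$
It has at most $(3w^3)^{d^2}$ points. Suppose (7) holds and $\|J_D^{-1}\|>w$. Then one of these points $Z$ is within $\sqrt{m/w}$ of $D$. Since $D$ maximizes the quadratic $\ell$ and $\ell(0)=0$,
$$\ell(Z)=\ell(D)-\tfrac12\operatorname{tr}\big((Z-D)^\top[X,X](Z-D)\big)\ge-m/2 .$$
By (8) and Markov's inequality, this has probability at most
$$(3w^3)^{d^2}e^{m/4}(2/w)^{m/2}\le(C/w)^{m/8}.$$
Integrating the tails gives the moment bounds, because $m/8\ge64$. ∎

### B.2 The Error Of The Roll-Out

Let $\kappa=\|K\|_F$ and $\eta=\sqrt d\,\kappa$. Then $m\kappa^2=\nu\le d$ and $\eta\le1$.

**Lemma 3.** *Let $F$ and $x$ be deterministic, with $[F,F]\preceq I$ and $|x|=1$. Put $f=F\overline DJ_D^{-1}x$ and $f_1=F\overline\Xi x$. Then*
$$(\mathbb E|f|^4)^{1/4}\lesssim\sqrt d,\qquad|\mathbb Ef|\lesssim\sqrt d\,\eta,\qquad\big|\,\mathbb E|f|^2-\mathbb E|f_1|^2\big|\lesssim d\eta^2 .$$

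*Proof. Step 1: independent pieces.* Multiplying all data on the left by a fixed orthogonal matrix changes neither the estimators nor the law of the noise. So we may assume that only the first $d$ rows of $\mathbf X_1$, and hence of $U$, are nonzero.

Let $\varepsilon_i$ be row $i$ of $E$. Then $W:=(\Omega,\Xi)=W'+\sum_{i=1}^mW^i$, where
$$W'=\big([U,EK]+[EK,U],\ [U,E]\big),\qquad W^i=\big([\varepsilon_iK,\varepsilon_iK]-[K,K],\ [\varepsilon_iK,\varepsilon_i]\big).$$
The $W^i$ are i.i.d. and centered, and $W'$ is linear in the first $d$ rows of $E$. Put $W''=\sum_{i\le d}W^i$.

For a pair $(\omega,\xi)$ of $d\times d$ matrices, define
$$n_1=|F\overline\xi x|,\qquad n_2=\|\omega\|_F+\|F\overline\xi K\|_F,\qquad n_3=\|\xi\| .$$
Up to universal constants, their $L^{32}$ norms are bounded as follows.

| Pair | $n_1$ | $n_2$ | $n_3$ |
|---|---|---|---|
| $W$ or $W'$ | $\sqrt d$ | $\sqrt d\,\kappa$ | $\sqrt d$ |
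| $W^i$ | $\kappa$ | $\kappa^2$ | $\sqrt d\,\kappa$ |
| $W''$ | $\sqrt d\,\kappa$ | $\sqrt d\,\kappa^2$ | $d\kappa$ |

To verify the table, we use Gaussian hypercontractivity: a vector-valued Gaussian polynomial of degree at most two has $L^{32}$ norm at most $31$ times its $L^2$ norm (Janson, 1997, Chapter 5). The three kinds of entries are bounded as follows.

- For terms containing $F$, apply (3). The matrix $\Lambda$ is $I$, $[U,U]$, $[K,K]$ and $d[K,K]$ for $W$, $W'$, $W^i$ and $W''$, respectively.
- Entry $(j,k)$ of $[U,EK]$ is $\langle E,U\overline ZK^\top\rangle$, where $Z$ is the matrix unit at $(j,k)$. So (4) gives $\mathbb E\|[U,EK]\|_F^2\le d\kappa^2$. For $W^i$, we have $\mathbb E\|\omega\|_F^2\le\mathbb E|\varepsilon_iK|^4\le3\kappa^4$. Sums of the $W^i$ are handled by independence and $m\kappa^4\le d\kappa^2$.
- For $n_3(W)$, use Lemma 2. For $n_3(W')$, note that $[U,E]$ has the law of $[U,U]^{1/2}$ times a standard Gaussian $d\times d$ matrix. For the other two pairs, use $\mathbb E\|\xi\|_F^2=d\operatorname{tr}\Lambda$.

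*Step 2: expansion.* We have
$$D=\Xi-\Omega D=\Xi-\Omega\Xi+\Omega^2D,\qquad J_D^{-1}=I+K\overline D+(K\overline D)^2J_D^{-1}.$$
Hence $f=f_1+f_2+f_3$, where
$$f_2=-F\,\overline{\Omega\Xi}\,x+F\overline\Xi K\overline\Xi x,$$
$$f_3=F\,\overline{\Omega^2D}\,x-F\,\overline{\Omega D}\,K\overline Dx-F\overline\Xi K\,\overline{\Omega D}\,x+(F\overline DK)\,\overline DK\overline DJ_D^{-1}x .$$
We bound these terms by using (2) and
$$\|D\|\le\|(I+\Omega)^{-1}\|\,\|\Xi\|,\qquad\|F\,\overline{\Omega D}\,K\|_F\le\kappa\|\Omega\|_F\|D\|,\qquad F\overline DK=F\overline\Xi K-F\,\overline{\Omega D}\,K .$$
Each resulting product has at most eight random factors, all controlled in $L^{32}$ by the table or by Lemma 2. Hölder's inequality gives, in $L^4$,
$$|f_1|\lesssim\sqrt d,\qquad|f_2|\lesssim\sqrt d\,\eta,\qquad|f_3|\lesssim\sqrt d\,\eta^2 .$$
Since $\mathbb Ef_1=0$, the first two claims follow. We also obtain
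$$\big|\,\mathbb E|f|^2-\mathbb E|f_1|^2-2\,\mathbb E\langle f_1,f_2\rangle\big|\lesssim d\eta^2 .$$

*Step 3: the cross term.* For pairs $W_j=(\omega_j,\xi_j)$, define the trilinear form
$$\mathcal T(W_1,W_2,W_3)=\big\langle F\overline{\xi_1}x,\ -F\,\overline{\omega_2\xi_3}\,x+F\overline{\xi_2}K\overline{\xi_3}x\big\rangle .$$
By (2), $|\mathcal T|\le n_1(W_1)\,n_2(W_2)\,n_3(W_3)$. Write $\mathcal T(W)$ for $\mathcal T(W,W,W)=\langle f_1,f_2\rangle$.

The variables $W'+W'',W^{d+1},\dots,W^m$ are independent and centered. Therefore
$$\mathbb E\mathcal T(W)=\mathbb E\mathcal T(W'+W'')+\sum_{i>d}\mathbb E\mathcal T(W^i).$$
By the table, the last sum has absolute value at most $Cm\sqrt d\,\kappa^4\le Cd\eta^2$.

Expand $\mathcal T(W'+W'')$ into eight terms. The term $\mathcal T(W')$ is odd in $E$, so its mean is zero. The three bounds for $W'$ have product $d\eta$, and each replacement of $W'$ by $W''$ multiplies this product by at most $\eta$. Each of the other seven terms therefore has mean at most $Cd\eta^2$ in absolute value. ∎

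### B.3 Completing The Proof

We first show that
$$\nu\le d\,\nu_T .\tag{9}$$
This is clear if $\nu_T\ge1$. Otherwise, $N_T\preceq\nu_TM_T$ implies that $A$ is invertible and that
$$(1-\nu_T)N_T\preceq\nu_T(A^H)^\top SA^H.$$
We also have $(A^{T-t})^\top N_tA^{T-t}\preceq N_T$. Cancelling $A^{T-t}$ gives $(1-\nu_T)N_t\preceq\nu_T(M_t-N_t)$, that is, $N_t\preceq\nu_TM_t$. Summing over $t$ proves (9).

Let $\Omega_*=X_*^\top X_*-I$ and $\Phi=U_Q\overline DJ_D^{-1}L$. By (6) and the independence of $e$,
$$R_Q(\hat\theta_{\rm Stat})=\mathbb E\big|U_Q\overline DJ_D^{-1}b\big|^2+\sigma^2\,\mathbb E\operatorname{tr}\big[(V_Q+\Phi)(I+\Omega_*)^{-1}(V_Q+\Phi)^\top\big].\tag{10}$$
In the same notation,
$$R_Q^*=\mathbb E|U_Q\overline\Xi b|^2+\sigma^2\|V_Q\|_F^2.$$
Since $Q\preceq S$, we have $[U_Q,U_Q]\preceq\rho I$ and $\|V_Q\|\le1$.

By Lemma 3, the first terms of these two expressions differ by at most
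$$C\rho|b|^2d\eta^2=C\frac{d^2}m\rho\,\nu|b|^2 .$$

For the second terms, put $\kappa_*=\|L\|_F$. Lemma 3, applied to each column of $L$, gives
$$(\mathbb E\|\Phi\|_F^4)^{1/4}\lesssim\sqrt d\,\kappa_*,\qquad\|\mathbb E\Phi\|_F\lesssim d\kappa\kappa_* .$$
The argument used for $\Omega$ also gives $(\mathbb E\|\Omega_*\|_F^4)^{1/4}\lesssim\sqrt d\,\kappa_*$. Now use
$$(I+\Omega_*)^{-1}=I-\Omega_*(I+\Omega_*)^{-1}=I-\Omega_*+\Omega_*(I+\Omega_*)^{-1}\Omega_* .$$
The trace in (10) equals
$$\|V_Q\|_F^2-\operatorname{tr}(V_Q\Omega_*V_Q^\top)+2\langle V_Q,\Phi\rangle$$
plus a remainder of absolute value at most $\|(I+\Omega_*)^{-1}\|\,(\|\Omega_*\|_F+\|\Phi\|_F)^2$.

The term linear in $\Omega_*$ has mean zero. The remainder has mean absolute value at most $Cd\kappa_*^2$. By (9), $\kappa\le\sqrt d\,\kappa_*$, so
$$|\langle V_Q,\mathbb E\Phi\rangle|\lesssim d^{3/2}\kappa\kappa_*\le d^2\kappa_*^2 .$$
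The second terms therefore differ by at most $C\sigma^2d^2\nu_T/m$. This proves the first inequality of Theorem 1, once $C_0\ge512$ is large enough. The remaining inequalities follow from Lemma 1. ∎

## C PROOFS OF THE COROLLARIES

**Corollary 1.** Let $Q=m\Sigma_1$, so that $s_-Q\preceq S\preceq s_+Q$. Let $\gamma_0$ be the value of $\gamma$ with $Q$ in place of $S$. The matrices $M$ and $M_T$ lie between $s_-$ and $s_+$ times their values at $Q$. Hence $\gamma_0/s_+\le\gamma\le\gamma_0/s_-$.

The map $Q\mapsto R_Q(\hat\theta_{\rm OLS})-R_Q^*$ is linear, and it is nonnegative on positive semidefinite matrices by Lemma 1. So its value at $Q$ is at least $G/s_+\ge\gamma_0/s_+^2$. Applying Theorem 1 to $s_-Q$ gives
$$R_Q(\hat\theta_{\rm OLS})-R_Q(\hat\theta_{\rm Stat})\ge\gamma_0\Big(s_+^{-2}-\frac{C_0d^2}m\,s_-^{-2}\Big).$$
Taking expectations over $\mathbf X_1$ proves the first claim. For Gaussian rows, Step 1 of Lemma 2 applies to $\mathbf X_1Q^{-1/2}$ and gives $\chi\le C$. ∎

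**Corollary 2.** The OLS entries follow from $R(\hat\theta_{\rm OLS})=d|b|^2$.

LuPTS remains unbiased when each step has its own matrix. Repeating the proof of Lemma 1 with a separate perturbation $M_t^{-1/2}Z_t$ at each step gives
$$R(\hat\theta_{\rm LuPTS})\ge\sum_{t=1}^H\|\mathbf X_1A^{t-1}M_t^{-1/2}\|_F^2\,|b_t|^2 .$$
The first term is $da^{2H-2}$. For $a=1$ we have $M_t=mtI$, so the sum is $d\sum_t1/t\ge d\log T$.

For Stat-LuPTS with $a=1$, we have $\rho=2/T$ and $|b|^2=H$. Both $R^*$ and the error bound of Theorem 1 are then at most $d\rho|b|^2\le2d$.

For $a>1$, let $\Theta=\operatorname{diag}(a,\dots,a^H)\otimes I_d$. By (6),
$$\mathbf X_1(\hat\theta_{\rm Stat}-\theta)=(U\Theta^{-1})\,\overline D\,(\Theta J_D^{-1}\Theta^{-1})\,(\Theta b).$$
The matrix with blocks $\zeta^{t-s}(J_D^{-1})_{st}$ is a polynomial in $\zeta$, since $J_D^{-1}$ is block upper triangular. On $|\zeta|=1$ it is unitarily conjugate to $J_D^{-1}$. The maximum principle at $\zeta=1/a$ gives $\|\Theta J_D^{-1}\Theta^{-1}\|\le\|J_D^{-1}\|$.

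Since $M\succeq ma^{2H-2}I$, we have $\|U\Theta^{-1}\|\le\sqrt Ha^{-H}$. Also $|\Theta b|=\sqrt Ha^H$. The error thus has norm at most $H\|D\|\,\|J_D^{-1}\|$, and Lemma 2 completes the proof. ∎

## D PROOF OF THEOREM 2

We use the experiment from the proof of Lemma 1. Put $\epsilon=(d^2/m)^{1/3}=r^{-2}$, which we may assume is at most $1/4$. Let $R_0=d(|b|^2+\sigma^2)$ be the OLS risk at the center.

On $\mathcal N$, both $\|Z\|_F$ and $|z|$ are at most $\epsilon\sqrt m$. By (5), $\|K\overline Z\|_F\le\epsilon$, and so $\|J_Z^{-1}\|\le2$.

*Information.* Solving for $E'$ gives $E'=E+X\overline ZJ_Z^{-1}$, where $X=U+EK$. Thus
$$X'=X+X\overline ZJ_Z^{-1}K,\qquad X_*'=X_*+X\overline ZJ_Z^{-1}L .$$
Since $\mathbb E[X,X]=I$, the proof of (2), carried out in $L^2$, gives $\mathbb E\|X\overline ZB\|_F^2\le\|Z\|_F^2\|B\|_F^2$. For a unit vector $v$, take $B=J_Z^{-1}K(I_H\otimes v)$ or $B=J_Z^{-1}Lv$. Both have Frobenius norm at most $2/\sqrt m$. Hence all eigenvalues of the Fisher information $\mathcal I$ lie in $[(1-2\epsilon)^2,(1+2\epsilon)^2]$.

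*Target.* Let $g(Z,z)$ be $\mathbf X_1$ times the coefficient of system (1), and put $b'=J_Z^{-1}(b+\sigma Lz)$. By (6), $g=\mathbf X_1\theta+\sigma Vz+U\overline Zb'$. Its Jacobian is
$$\mathcal G(\dot Z,\dot z)=(U+U\overline ZJ_Z^{-1}K)\,\overline{\dot Z}\,b'+\sigma(V+U\overline ZJ_Z^{-1}L)\,\dot z .$$
By (2), the corrections to $U$ and $V$ have Frobenius norm at most $2\epsilon\sqrt d$. Also $|b'-b|\lesssim\epsilon(|b|+\sigma)$. By (4), $\mathcal G$ is within $C\epsilon\sqrt{R_0}$ of its value $\mathcal G_0$ at the origin, in Hilbert–Schmidt norm. Recall that $\|\mathcal G_0\|_{\rm HS}^2=R^*\le R_0$.

*Upper bound.* At each point of $\mathcal N$, the Cramér–Rao bound is $\operatorname{tr}(\mathcal G\mathcal I^{-1}\mathcal G^\top)\le R^*+C\epsilon R_0$. The OLS risk there is $d(|b'|^2+\sigma^2)\le CR_0$. The upper bound now follows from Theorem 1.

*Lower bound.* We use the van Trees argument (Gill and Levit, 1995). Give the coordinates of $(Z,z)$ independent priors with density $r^{-1}\cos^2(\pi u/2r)$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2$. Let $\mathcal S$ be the gradient in $(Z,z)$ of the log joint density of parameter and data. Then $\mathbb E[\mathcal S\mathcal S^\top]\preceq(1+C\epsilon)I$.

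For any estimator $\hat g$ with finite Bayes risk, integration by parts gives
$$\mathbb E\langle\hat g-g,\mathcal G_0\mathcal S\rangle=\mathbb E\langle\mathcal G,\mathcal G_0\rangle_{\rm HS}\ge R^*-C\epsilon R_0 .$$
Therefore
$$\mathbb E|\hat g-g|^2\ge2\,\mathbb E\langle\hat g-g,\mathcal G_0\mathcal S\rangle-\mathbb E|\mathcal G_0\mathcal S|^2\ge R^*-C\epsilon R_0 .$$
The supremum over $\mathcal N$ is at least this Bayes risk. ∎

## E PROOFS OF THEOREM 3 AND PROPOSITION 1

In this appendix, constants in $O(\cdot)$ may depend on $m$ and $d$.

**Theorem 3(a).** Write $\mathbf X_t=(y_t,\mathbf W)$, where $\mathbf W$ has $k=d-1$ static columns and $y_{t+1}=y_t+\varepsilon_t$. Decompose $\varepsilon_t$ into three independent parts: its coordinate $a_t$ along $y_1$, its projection $p_t$ onto the span of $\mathbf W$, and a remainder $r_t$ of dimension $m-d$. Put
$$g=a_1+a_2,\qquad p=p_1+p_2,\qquad q=p_2-p_1,$$
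$$u=r_1^\top r_2+\tfrac12p_1^\top q,\qquad v=a_1^2+|r_1|^2+\tfrac12|p_1|^2,\qquad\mu=u-a_1^2 .$$

The static dynamics and $\beta$ are estimated exactly. After partialling out $\mathbf W$, the pooled coefficient of $y_t$ is $1+\delta$, where
$$\delta=\frac{h\,\big(g+h(a_1a_2+u)\big)}{2+2ha_1+h^2v}=\frac h2\Big(g+h\mu-h^2\big(a_1\mu+\tfrac12gv\big)\Big)+O(h^4).$$
The denominator is at least $1+(1+ha_1)^2\ge1$. So, for $h\le1$, all Taylor remainders below are bounded by the stated power of $h$ times a polynomial in the noise. We may therefore take expectations term by term.

The fitted static term is $(p-\delta p_1)/2$. The error $\mathbf X_1(\hat\theta_{\rm Stat}-\theta)$ thus has a coordinate $\phi$ along $y_1$ and a component $\psi$ in the span of $\mathbf W$, given by
$$\phi=\frac{2\delta+\delta^2}h=g+h\Big(\mu+\frac{g^2}4\Big)+\frac{h^2}2\big((a_2-a_1)\mu-gv\big)+O(h^3),$$
$$\psi=(1+\delta/2)(p-\delta p_1)=p+\tfrac12\delta q-\tfrac12\delta^2p_1 .$$
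For OLS, the corresponding errors are $g$ and $p$.

The variable $u$ is independent of $(a_1,a_2)$, with mean $-k/2$ and variance $m-d+3k/4$. The variable $g^2/4-a_1^2$ has mean $-1/2$ and second moment $7/4$. Hence
$$\mathbb E(\mu+g^2/4)^2=m-d+\frac{k^2+5k+7}4,$$
$$\mathbb E[g(a_2-a_1)\mu]=2,\qquad\mathbb E[g^2v]=4+2(m-d)+k .$$
The term of order $h$ in $\mathbb E\phi^2$ vanishes by symmetry, so
$$\mathbb E\phi^2=2+c_1h^2+O(h^3),\qquad c_1=\frac{k^2+k-1}4-(m-d).\tag{11}$$

The vectors $p$ and $q$ are independent, each with covariance $2I_k$, and $p_1=(p-q)/2$. It follows that
$$\mathbb E[\delta\,p^\top q]=\frac{kh^2}2+O(h^3),\qquad\mathbb E\Big[\delta^2\Big(\frac{|q|^2}4-p^\top p_1\Big)\Big]=-\frac{kh^2}4+O(h^3),$$
and therefore
$$\mathbb E|\psi|^2=2k+\frac k4h^2+O(h^3).\tag{12}$$
Adding (11) and (12) gives
$$R(\hat\theta_{\rm Stat})-R(\hat\theta_{\rm OLS})=h^2\Big(\frac{d^2+4d-2}4-m\Big)+O(h^3).$$

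Here $M=\operatorname{diag}(2h^{-2}+m,\ 2\mathbf W^\top\mathbf W)$, so $R^*=2k+4/(2+mh^2)$. Since $R(\hat\theta_{\rm OLS})=2d$, we get $G=mh^2+O(h^4)$. This proves (a).

**Theorem 3(b).** Write $y_1=\mathbf Wc+y^\perp$ with $y^\perp$ orthogonal to $\mathbf W$, and put $h=1/|y^\perp|$. Then $(\tau h)^{-2}$ is $\chi^2_{m-k}$ and is independent of $(\mathbf W,c)$. Subtracting $\mathbf Wc$ from every $y_t$ preserves the dynamics and both learners' errors. So (11) and (12) hold conditionally on $\mathbf X_1$. By the formula for $\delta$, their remainders are $O(h^3+h^8)$ for all $h>0$.

The conditional law of $(\phi,\psi)$ is invariant under orthogonal maps of the span of $\mathbf W$. Hence $\mathbb E[\phi\psi]=0$, and $\psi$ is isotropic in that span. The conditional out-of-sample excess risk is therefore
$$h^2(\tau^2+|c|^2)\,\mathbb E\phi^2+k^{-1}\operatorname{tr}\big((\mathbf W^\top\mathbf W)^{-1}\big)\,\mathbb E|\psi|^2 .$$
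The same formula holds for OLS with $(g,p)$ in place of $(\phi,\psi)$.

Let $\omega=\mathbb E\operatorname{tr}((\mathbf W^\top\mathbf W)^{-1})<\infty$, so that $\mathbb E|c|^2=\tau^2\omega$. Because $m-k>10$, we have $\mathbb E(\tau h)^{10}<\infty$. Thus
$$\overline R(\hat\theta_{\rm Stat})-\overline R(\hat\theta_{\rm OLS})=\tau^{-2}\Big((1+\omega)\,c_1\,\mathbb E(\tau h)^4+\frac\omega4\,\mathbb E(\tau h)^2\Big)+O(\tau^{-3}).$$
The two expectations do not depend on $\tau$, and $m\le d^2/4$ implies $c_1>0$. This proves (b).

For the last claim of the theorem, the OLS risk is continuous in $(\Sigma,\sigma)$. The Stat-LuPTS risk is lower semicontinuous there, by Fatou's lemma. Both strict inequalities therefore persist for some $\Sigma\succ0$ and $\sigma>0$. Both learners are equivariant under invertible linear changes of state coordinates, so we may then take $\Sigma=I$. ∎

**Proposition 1.** Here $\theta_2=(1+a)c$, and OLS estimates it by $w^\top\mathbf Y$. In the submodel $a=1$, the statistic $w^\top\mathbf Y\sim N(2c,2)$ is sufficient for $c$. A scalar normal observation is admissible for its mean under squared loss (Lehmann and Casella, 1998, Chapter 5).

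The laws of the data for different $(a,c)$ are mutually absolutely continuous. Suppose the learner differs from OLS with positive probability. By strict convexity, the average of the two estimates has strictly smaller risk than OLS at $a=1$ for every $c$. Conditioning this average on $w^\top\mathbf Y$ does not increase its risk, which contradicts admissibility. ∎
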